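# Approximability of the Unsplittable Flow Problem on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unsplittable Flow Problem (UFP) has a polylogarithmic approximation on trees, even without the no-bottleneck assumption. We study what happens on undirected graphs of slightly larger treewidth, where $N$ denotes the number of edges plus the number of demands.

For treewidth two we give a randomized polynomial-time $2^{O(\sqrt{\log N})}$-approximation, with no restriction on capacities, resource requirements or profits. We prove a matching $2^{\Omega(\sqrt{\log N})}$ lower bound that holds already on outerplanar graphs. On planar graphs of treewidth three we rule out a ratio of $2^{\log^{1-\varepsilon}N}$ for every $\varepsilon>0$. Both lower bounds assume that NP has no quasi-polynomial-time algorithms (randomized ones, when the approximation algorithm is randomized). They hold with unit profits, and with the no-bottleneck assumption violated only by a factor arbitrarily close to 1.

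## 1 Introduction

An instance of UFP consists of an undirected graph $G=(V,E)$ with integer capacities $c_e$, and $n$ demands. Demand $i$ has terminals $s_i,t_i$, a positive integer resource requirement $\rho_i$, and a profit $w_i$. We must choose some demands, and one $s_i$–$t_i$ path for each, so that the total requirement on every edge $e$ is at most $c_e$. The total profit is to be maximized. We write $N=|E|+n$. The *no-bottleneck assumption* (NBA) states that $\max_i\rho_i\le\min_e c_e$. We do not make it.

Arackaparambil, Chakrabarti and Huang [ACH09] asked how the structure of $G$ governs the approximability of UFP, and studied the role of the number of leaves in a tree. Table 1 shows that a very wide gap remains between trees and planar graphs. Treewidth is the natural parameter in this gap. With unit requirements, or under the NBA, graphs of bounded treewidth behave much like trees, and one might expect the same in general.

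| Graph class | Approximability result | Hardness of approximation |
|---|---|---|
| Lines | PTAS [GMW22] | NP-hard |
| Trees with polylog$(n)$ leaves, quasi-polynomial numbers | Quasi-PTAS [ACH09] | NP-hard |
| Trees | $O(\log^2N)$ [CEK09] | APX-hard [GVY97] |
| Treewidth $k$, unit requirements and profits | $O(k^3)$ [EMPR16] | APX-hard |
| Treewidth $k$, with NBA | $O(k\log k\log N)$ [CKS09] | APX-hard |
| Planar | $n$ (trivial) | $\lvert E\rvert^{1-\varepsilon}$ unless P = NP [SV17] |

Table 1: Earlier Results on UFP, by Graph Class

Recent work on outerplanar graphs [AK25, AS26] routes all demands while exceeding capacities, which is a different objective. For general UFP we know of no published subpolynomial approximation on outerplanar graphs, and of no published superconstant hardness for any fixed treewidth. We show that treewidths one, two and three all behave differently. In the complexity classes below, $m$ is the input length.

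**Theorem 1.** *There is a randomized polynomial-time algorithm for UFP on graphs of treewidth at most two whose expected profit is at least $\mathrm{OPT}/2^{O(\sqrt{\log N})}$.*

**Theorem 2.** *There is a constant $\gamma>0$ such that UFP on outerplanar graphs has no polynomial-time $2^{\gamma\sqrt{\log N}}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log m)})$.*

**Theorem 3.** *For every $\varepsilon>0$, UFP on planar graphs of treewidth at most three has no quasi-polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}(m)})$.*

Theorems 2 and 3 extend to randomized algorithms with RTIME in place of DTIME. Outerplanar graphs have treewidth at most two. So, under the randomized assumption, the best ratio is $2^{\Theta(\sqrt{\log N})}$ for both outerplanar and series-parallel graphs. We do not determine the best ratio for treewidth three.

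For any fixed $\Delta>0$, both lower bounds hold with unit profits and $\rho_{\max}\le(1+\Delta)\min\{\rho_{\min},c_{\min}\}$. Thus the logarithmic guarantee of [CKS09] does not survive any constant-factor relaxation of the NBA.

**Our Techniques:** As in the reductions of Azar and Regev [AR01] and Shepherd and Vetta [SV17], nearly equal requirements act as priorities, and a demand can fill its edges exactly. Shepherd and Vetta make paths cross pairwise in a half-grid, which needs large treewidth. We make demands conflict indirectly. One zigzag path can close a route to arbitrarily many slightly smaller demands. If a stream of smaller demands has two routes available, then two zigzags that close one route each cannot both be used. A solution could omit the stream, so we repeat the instance at increasing priorities and let the earlier copies *be* the stream for the later ones. Treewidth three needs one such repetition. Our outerplanar construction needs a nested repetition for each bit of a label.

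The algorithm uses a hierarchy of about $\sqrt{\log N}$ levels of subgraphs, each with at most four boundary vertices. It scans demands by increasing requirement, as Chekuri, Ene and Korula [CEK09] do on trees. It fixes only the two ends of each route, and reserves the middle as a sequence of *links* between well-connected vertices. The ends are chosen so that no single demand destroys a link reserved for smaller demands. A planar duality argument turns this individual guarantee into a joint one, at a constant loss per level. The links are then replaced by paths. This last step uses rerouting by stable matchings, an idea of Conforti, Hassin and Ravi [CHR03], and the thin trees of Oveis Gharan and Saberi [OS11].

## 2 Preliminaries

Paths are simple, and each has a *size*, the requirement of its demand. For a family $\mathcal P$ of paths, $\mathrm{load}(\mathcal P)$ is the vector of total sizes on the edges. The family is *feasible* if $\mathrm{load}(\mathcal P)\le c$. We write $x^+=\max\{x,0\}$. The rest of this section prepares for Theorem 1.

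Delete the demands that cannot be routed alone, and then those of profit below $w_{\max}/2n$. Grouping profits by powers of two reduces to unit profits, at a loss of $O(\log N)$. Move each terminal of demand $i$ to a new leaf, attached by a *terminal edge* of capacity $\rho_i$. Subdivide parallel edges, and add edges of capacity zero until $G$ is a 2-tree. It now has $O(N)$ edges, so we may take $N=|E|$.

A 2-tree is two-terminal series-parallel. Fix a binary decomposition tree for it. Each node $x$ has an edge set $E_x$ and two *poles*, which are the only vertices of $E_x$ that can meet other edges. An internal node composes its children in series or in parallel. Induction on this tree gives:

(★) *A pole-to-pole path in $E_x$ contains exactly one edge of each inclusion-minimal subset of $E_x$ that separates the poles in $E_x$.*

**Definition 1** (Piece). A *piece* is an edge set $C=E_x$, or $C=E_x\setminus E_y$ with $y$ a proper descendant of $x$. Its *boundary* $\partial C$ consists of the vertices that meet edges both inside and outside $C$. These are poles of $x$ or $y$, so $|\partial C|\le4$.

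The piece $E_x\setminus E_y$ is partitioned into *sides*, the sets $E_z$ hanging off the tree path from $x$ to $y$. The piece $E_x$ is its own only side. Replacing each side by an edge between its poles gives the *skeleton* of the piece, whose vertices include the boundary. As we walk from $x$ to $y$, each side either advances one of the two current poles or joins them. So the skeleton consists of two paths joined by non-crossing edges, and is outerplanar.

**Lemma 4.** *Let $L=\lceil\sqrt{\log N}\rceil$ and $K=5^L$. We can construct a hierarchy of pieces with levels $0,\dots,L$, in which level $0$ is $E$, level $L$ consists of single edges, and every piece at a level less than $L$ is partitioned by its at most $K$ children.*

*Proof.* We split any piece $C$ with $|C|\ge2$ into at most five pieces of size at most $|C|/2$. If $C=E_x$, take the deepest descendant $z$ of $x$ with $|E_z|>|C|/2$, and use $E_x\setminus E_z$ and the two children of $z$.

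If $C=E_x\setminus E_y$, take the deepest $z$ on the $x$–$y$ path with $|E_z\setminus E_y|>|C|/2$. Let $z_1$ be its child towards $y$, and $z_2$ its other child. Use $E_x\setminus E_z$, $E_{z_1}\setminus E_y$ and $E_{z_2}$, splitting the last as before unless it is a single edge.

Discard empty sets, and perform $L$ rounds of splitting per level. Since $2^{L^2}\ge N$, we end with single edges. □

Pieces at different levels are regarded as distinct. "Below" and "above" refer to the hierarchy and allow equality.

**Definition 2** (Link). Given capacities $r$ and a size $\tau$, edge $e$ has $\lfloor r_e/\tau\rfloor$ *slots*. For $X\subseteq\partial C$, let $\kappa_\tau(C,X;r)$ be the least number of slots on the edges of $C$ leaving a vertex set that meets $\partial C$ in exactly $X$. A *link* is a triple $\ell=(C,u,v)$, where $C$ is in the hierarchy and $u,v\in\partial C$ are distinct and unordered. Let $\lambda_\tau(\ell;r)$ be the least number of slots in a $u$–$v$ cut of $C$.

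Each piece has at most six links. By Menger's theorem, $\lambda_\tau(\ell;r)$ is the largest number of $u$–$v$ paths of size $\tau$ that fit in $C$. We call such paths *wires*.

We use three known results, each with a polynomial-time algorithm.

- **Thin trees** [OS11]. A $k$-edge-connected planar multigraph has a spanning tree that contains at most a $10/k$ fraction of the edges of every cut.
- **Random partitions** [Bar96]. Given $D>0$, a metric on $\nu$ points has a random partition into clusters of diameter at most $D$ that splits each ball of radius $\eta$ with probability $O(\eta\log\nu/D)$.
- **Shallow decompositions** [BH98]. A graph of treewidth two has a binary tree decomposition of width $O(1)$ and depth $O(\log N)$.

## 3 An Approximation Algorithm for Treewidth Two

We describe the algorithm, show how to implement its search step, and then prove its guarantee. Set
$$A=8KL,\qquad \Gamma=(A+2)L,\qquad Q=\beta_0\,4^{6L}\,\Gamma^2\lceil\log N\rceil^2,$$
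where $\beta_0$ is a sufficiently large integer constant. All three numbers are $2^{O(L)}$.

The subroutines work inside one piece $C_0$. Let $D(C_0)$ be the demands with both terminal edges in $C_0$, numbered $1,2,\dots$ by nondecreasing requirement. All other pieces used by the subroutines lie strictly below $C_0$.

**Definition 3** (Plan). A *plan* for demand $i$ consists of:

- two pieces $Z,Z'$, its *cells*, which are identical or edge-disjoint;
- edge-disjoint paths $P_i\subseteq Z$ from $s_i$ to $\partial Z$ and $P_i'\subseteq Z'$ from $t_i$ to $\partial Z'$, using edges of capacity at least $\rho_i$;
- a sequence of at most $A$ links leading from the end of $P_i$ to the end of $P_i'$, none of whose pieces is strictly below $Z$ or $Z'$.

A plan *touches* $C$ if one of its cells, or the piece of one of its links, is below $C$. Thus a plan touches at most $\Gamma$ pieces.

SELECT considers demand $i$ at step $i$. Let $m_C$ be the number of plans accepted so far that touch $C$. A link $\ell=(C,u,v)$ is *open* at step $i$ if
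$$\lambda_{\rho_i}(\ell;c)\ge Q(m_C+1).$$
The left side never increases and the right side never decreases. If $\ell$ is ever open, let $i_\ell$ be the last step at which it is open, let $\tau_\ell=\rho_{i_\ell}$, and let $F_\ell$ be the value of $Q(m_C+1)$ at the start of that step. At later steps $\ell$ is *expired*.

A plan for $i$ is *$\theta$-admissible* if:

- **(a)** neither cell is a cell of an accepted plan;
- **(b)** all its links are open;
- **(c)** $\lambda_{\tau_\ell}(\ell;\,c-\mathrm{load}(P_i,P_i'))\ge\theta F_\ell$ for every expired link $\ell$ whose piece is above $Z$ or $Z'$.

**Algorithm 1:** SP-UFP

1. **for** $j=0,\dots,L-1$ and each piece $C_0$ at level $j$ **do**
   - call ROUTE(SELECT($C_0$));
   - if this routes nothing, route one demand of $D(C_0)$ inside $C_0$, if possible.
2. **return** the union of the solutions at the best level $j$.

**Algorithm 2:** SELECT($C_0$)

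1. **for** $i=1,2,\dots$ **do** run the search of Lemma 5, and accept $i$ if it finds a plan.
2. **return** the set $S$ of accepted demands, with their plans.

**Algorithm 3:** ROUTE($S$), where each $m_C$ has its final value

1. Delete each $i$ that, for some link $(C,u,v)$ of its plan, is among the first $m_C/2\Gamma$ accepted demands touching $C$.
2. Keep a large subset in which no plan touches a cell of another plan.
3. **for** each link $\ell=(C,u,v)$ of a remaining plan, independently, **do**
   - let $I_\ell$ be the remaining demands $i>i_\ell$ with a cell below $C$;
   - sample $I'_\ell\subseteq I_\ell$ by Lemma 8.
4. Delete $\bigcup_\ell(I_\ell\setminus I'_\ell)$, and install $P_i,P_i'$ for each survivor $i$.
5. **for** each link of a surviving plan, deepest level first, **do** replace its uses by paths, using Lemma 9.
6. Concatenate the paths of each survivor, and remove cycles.

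**Lemma 5.** *In polynomial time we can either find a $\frac14$-admissible plan for $i$, or correctly report that there is no $\frac12$-admissible plan.*

*Proof.* Enumerate the cells allowed by (a) and the last vertices $h,h'$ of $P_i,P_i'$. Breadth-first search finds a sequence of links satisfying (b), if there is one. Condition (c) concerns at most $12L$ links.

It suffices to choose disjoint sets of usable edges in $Z$ and $Z'$ with the degree parities of an $s_i$–$h$ path and a $t_i$–$h'$ path. Such sets contain the required paths, and dropping edges only helps (c).

Use dynamic programming on a shallow tree decomposition with $d=O(\log N)$ levels, assigning each edge to one bag. For a partial choice in a subtree, record the parities at the bag vertices; vertices that have left the bag must already be correct. Also record a number for each link $\ell=(C,u,v)$ in (c) and each subset $X$ of the bag. This is the least number of remaining slots on processed edges of $C$ leaving a set that contains $u$, avoids $v$ and meets the bag in $X$. Cap it at $F_\ell\le Q(n+1)$.

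Keep one partial choice from each class that has the same parities and the same numbers after rounding to powers of $1+1/2d$, with zero kept separate. There are $(\log N)^{O(L)}=N^{o(1)}$ classes. The numbers at a node are obtained from those at its children by sums and minima. By induction, every choice therefore has a kept counterpart whose numbers are smaller by a factor of at most $(1+1/2d)^d<2$. At the root we can test (c) with $\theta=\frac14$. □

We now show that SELECT accepts many demands. The key point is that most paths of any feasible solution satisfy (c), even for a link that the solution does not use.

**Lemma 6.** *Let $\ell=(C,u,v)$ satisfy $\lambda_\tau(\ell;c)\ge F$ for a positive integer $F$. Let $\mathcal P$ be a feasible family of paths of size at least $\tau$, none contained in $C$. Then at most $8F$ paths $P\in\mathcal P$ have $\lambda_\tau(\ell;c-\mathrm{load}(P))<F/2$.*

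*Proof.* Each such path has a witnessing cut. The side of this cut containing $u$ meets $\partial C$ in one of at most four sets. Suppose that a family $\mathcal P_X$ of more than $2F$ paths shares the same set $X$.

Every component of $P\cap C$ meets $\partial C$. Call a component *inner* if it meets $X$, and *outer* if it meets $\partial C\setminus X$. It may be both.

Take $F$ wires from $u$ to $v$ and process them in turn. On the current wire, let $y$ be the first vertex in an outer component of an unmarked path of $\mathcal P_X$, or $v$ if there is none. Let $x$ be the last vertex, up to and including $y$, in an inner component of an unmarked path, or $u$ if there is none. Then mark the at most two paths that determined $x$ and $y$. We obtain a walk in $C$ from $X$ to $\partial C\setminus X$. It follows the wire from $x$ to $y$, and otherwise follows the paths just marked.

Some $P\in\mathcal P_X$ is never marked. It has no edge in any of the wire portions from $x$ to $y$: an edge of an outer component would contradict the choice of $y$, and an edge of an inner component would contradict the choice of $x$.

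All $F$ walks cross the witnessing cut of $P$. Either half of them cross it on their wire portions, which avoid $P$, or half cross it on distinct marked paths, which are feasible together with $P$. In both cases the cut has at least $F/2$ slots after $P$ is routed, a contradiction. □

Fix an optimal solution. Let $\mathcal O=\mathcal O(C_0)$ be the set of its demands whose paths lie in $C_0$ but in no child of $C_0$. Put $H=216\,QKL$.

**Lemma 7.** *Either $|\mathcal O|\le H$, or SELECT returns a set $S$ with $|S|\ge|\mathcal O|/2^{O(L)}$.*

*Proof.* Call a piece *heavy* if it contains more than $H$ terminal edges of $\mathcal O$, and *light* otherwise. We may assume that $C_0$ is heavy. Call a piece strictly below $C_0$ *relevant* if its parent is heavy. There are at most $2KL|\mathcal O|/H$ relevant pieces.

We give each $o\in\mathcal O$ a plan. Its cells $Z,Z'$ are the highest light pieces containing its two terminal edges. Its paths $P_o,P_o'$ follow the optimal path from each terminal up to the first boundary vertex of the corresponding cell. They are edge-disjoint, because the optimal path is contained in neither cell.

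Now partition $C_0$ by repeatedly replacing each strict ancestor of $Z$ or $Z'$ by its children. This gives at most $2KL$ relevant pieces, with at most $A$ boundary vertices in all. Cutting the rest of the optimal path at these vertices yields at most $A$ links.

If $o\notin S$, this plan was not $\frac12$-admissible at step $o$. We count the failures, using the final values of $m_C$.

- At most $2H|S|$ demands fail (a), since their cells are light.
- Consider the demands that fail (b) at $\ell=(C,u,v)$, and let $o$ be the first. Their optimal paths all contain $u$–$v$ paths in $C$ of size at least $\rho_o$. So their number is at most $\lambda_{\rho_o}(\ell;c)<Q(m_C+1)$.
- The demands that fail (c) at $\ell$ have requirement at least $\tau_\ell$. By Lemma 6 their number is at most $8F_\ell\le8Q(m_C+1)$.

Only links of relevant pieces occur here, and $\sum_Cm_C\le\Gamma|S|$. Hence
$$|\mathcal O|\le(1+2H)|S|+54Q\Big(\Gamma|S|+\frac{2KL|\mathcal O|}{H}\Big)=2^{O(L)}|S|+\frac{|\mathcal O|}2.\qquad\square$$

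Condition (c) protects a link against one demand at a time. The next lemma protects it against many at once.

**Lemma 8.** *Let $\ell=(C,u,v)$ satisfy $\lambda_\tau(\ell;c)\ge F>0$. Suppose each $i\in I$ owns at most two pieces contained in $C$, and pieces with different owners are edge-disjoint. Let $a_i\le c$ be a load supported on the pieces of $i$, with $\lambda_\tau(\ell;c-a_i)\ge F/4$. In polynomial time we can sample $I'\subseteq I$ such that $\Pr[i\in I']\ge2^{-9}$ for each $i$, and always*
$$\lambda_\tau\Big(\ell;\ c-\sum_{i\in I'}a_i\Big)=\Omega(F/\log N).$$

*Proof.* Draw $G$ so that each $E_z$ lies in its own lens, with its poles at the two tips. Series children are placed side by side, and parallel children one above the other. If $C=E_x\setminus E_y$, put the child towards $y$ at the bottom at each parallel node between $x$ and $y$. Then $\partial C$ lies on the outer face of the drawing of $C$.

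Add an edge $uv$ in that face, creating faces $p_0$ and $p_1$. Consider the dual graph without the dual of this new edge, with slot counts as lengths. By planar duality (see [Has81]), the minimum $u$–$v$ cut equals the $p_0$–$p_1$ distance. Write $\mathrm{dist}$ for the distances under $c$, and $\mathrm{dist}_i\le\mathrm{dist}$ for those under $c-a_i$.

The *portals* of $i$ are $p_0$, $p_1$, and the faces incident both with an edge in a piece of $i$ and with an edge of $C$ outside that piece. A piece is delimited by at most four lens arcs, each lying in a single face of $C$. So $i$ has at most ten portals.

Let $D=F/40$. Randomly partition the faces into clusters of $\mathrm{dist}$-diameter at most $D$. Choose $\eta=\Omega(F/\log N)$, with $\eta\le D$, so that each ball of radius $\eta$ is split with probability at most $1/20$. The faces $p_0,p_1$ lie in different clusters. Label these two clusters $0$ and $1$ respectively, and label the others by independent fair bits. Define
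$$\psi(p)=\min\{\eta,\ \mathrm{dist}(p,\text{ faces labelled }0)\}.$$
Put $i$ in $I'$ if $\psi(p_1)=\eta$ and $|\psi(p)-\psi(p')|\le\mathrm{dist}_i(p,p')$ for all portals $p,p'$ of $i$.

The cut bound is clear if $I'$ is empty. Otherwise, split any $p_0$–$p_1$ dual path into maximal runs inside the pieces of a single $i\in I'$, and the remaining single edges. Each run joins two portals of its owner. So, under the reduced capacities, every part is at least as long as the change in $\psi$ along it. The total length is at least $\eta$.

Finally, fix $i$. Join two of its portals if their $\mathrm{dist}_i$ is at most $D$. Since $9D<F/4$, the faces $p_0,p_1$ lie in different components of this graph. Portals in the same cluster lie in the same component.

With probability at least $1/2$, no ball of radius $\eta$ around a portal is split. Given such a partition, with probability at least $2^{-8}$ the portals in the component of $p_0$ are labelled $0$ and all other portals are labelled $1$. Then $\psi$ is $0$ on the former and $\eta$ on the latter. The two groups are more than $D\ge\eta$ apart under $\mathrm{dist}_i$, so $i\in I'$. □

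It remains to turn a link into paths without destroying the links that are still waiting.

**Lemma 9.** *There is a constant $\beta$ with the following property. Let $\ell=(C,u,v)$, and let $\mathcal A\cup\mathcal B$ be a feasible family of paths in $C$. Suppose some new $u$–$v$ paths are requested. Suppose the requests and the paths of $\mathcal B$ have size at most $\tau$ and number at most $M$ in total, where $M\ge1$ and*
$$\lambda_\tau(\ell;c-\mathrm{load}(\mathcal A))\ge\beta M\log N.$$
*Then in polynomial time we can serve the requests and reroute $\mathcal B$ inside $C$, keeping all endpoints and keeping $\mathcal A$ fixed, so that the result is feasible.*

*Moreover, let $\tau'\le\tau$, and let $J$ be any set of requests and paths of $\mathcal B$. Let $r$ and $r'$ be the capacities left by $\mathcal A$ and $J$ before and after the operation; requests have no load beforehand. Then for every $X\subseteq\partial C$,*
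$$\kappa_{\tau'}(C,X;r')\ge\tfrac14\kappa_{\tau'}(C,X;r).$$

*Proof.* Let $f=44M$.

*Step 1: a highly connected set.* Give each skeleton edge a weight: the number of pole-to-pole wires of size $\tau$ that fit in its side alongside $\mathcal A$. Start with singleton classes of skeleton vertices. Merge two classes whenever the total weight between them is at least $f$. By induction, every cut of the subgraph induced by a class has weight at least $f$.

We claim that $u$ and $v$ end in the same class $U$. Otherwise, contracting the classes and merging parallel edges gives a simple outerplanar graph with all weights below $f$, in which $u\ne v$.

Such a graph has a $u$–$v$ cut with $O(\log N)$ edges. To see this, extend it to a triangulated polygon (the case of two vertices is trivial). The dual tree has the triangles as nodes of degree three and the boundary edges as leaves. So every node is within distance $O(\log N)$ of a leaf. The vertices $u,v$ divide the boundary into two arcs. Colour each node by the arc of a nearest leaf. Two adjacent nodes have different colours, so a dual path of length $O(\log N)$ joins the two arcs, and this gives the cut. Its weight is $O(f\log N)$, which contradicts the hypothesis when $\beta$ is large.

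In each side with both poles in $U$, fix as many wires as its weight, but at most $f$. Direct each wire arbitrarily. Viewed as edges on $U$, these wires form a planar $f$-edge-connected multigraph.

*Step 2: boarding the wires.* Each of the two ends of a path in $\mathcal B$ moves inwards along its path. At an edge $e$, it proposes in turn to the wires containing $e$. A wire holds the proposal made furthest along it, and keeps the old one in case of a tie. An end waits while it is held, and resumes if it is dropped. Once every wire through $e$ has refused or dropped it, the end moves on, and $e$ is called *passed*.

This process stops after polynomially many proposals. At that point, every wire through a passed edge $e$ holds a proposal made at $e$ or further along.

Leave a path of $\mathcal B$ unchanged if all its edges are passed. Otherwise both its ends are held, and they have not moved past each other. Keep the two portions they have traversed, and extend each along its wire to the head of that wire, which lies in $U$.

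*Step 3: connecting.* At most $M$ pairs of vertices in $U$ remain to be joined, including the requests. Remove the at most $2M$ held wires. For each pair in turn, take a thin spanning tree of the remaining multigraph, join the pair in that tree, and remove the wires used.

As long as every cut retains half its original wires, the multigraph is $f/2$-edge-connected and the tree is $20/f$-thin. A cut with originally $g\ge f$ wires therefore loses at most $2M+20Mg/f\le g/2$ wires in total, so this condition persists. Call the wires that remain *free*. Finally, remove cycles from the resulting walks.

*Step 4: loads.* Let $g_e$ be the number of wires through $e$, and $\varphi_e$ the number of free ones.

If $e$ is passed, then $\varphi_e=0$. A path can use $e$ along a wire only if it boarded that wire at $e$. So every path that now uses $e$ used it before.

If $e$ is not passed, every path outside $\mathcal A$ that uses $e$ does so along a wire of its own. These paths have total size at most $\tau(g_e-\varphi_e)$.

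In both cases the capacity of $e$ is respected, and
$$r'_e\ge(r_e-\tau g_e)^++\tau\varphi_e.$$
Put $\sigma=\lfloor\tau/\tau'\rfloor$, so that $\tau\le2\sigma\tau'$. Then
$$\lfloor r'_e/\tau'\rfloor\ge(\lfloor r_e/\tau'\rfloor-2\sigma g_e)^++\sigma\varphi_e.\tag{1}$$

The value $\kappa_{\tau'}(C,X;r')$ is attained by choosing a cut of the skeleton and an inclusion-minimal pole-separating set in each side crossing it. By (★), each wire in such a side contains exactly one chosen edge. Let $g$ be the number of these wires; at least $g/2$ of them are free. Let $k\ge\kappa_{\tau'}(C,X;r)$ be the number of slots of size $\tau'$ that the chosen edges had under $r$. Summing (1) gives
$$\kappa_{\tau'}(C,X;r')\ge(k-2\sigma g)^++\sigma g/2\ge k/4.\qquad\square$$

**Theorem 10.** *ROUTE($S$) runs in polynomial time and feasibly routes, inside $C_0$, at least $|S|/2^{O(L)}$ demands in expectation.*

*Proof.* Line 1 deletes at most $\sum_Cm_C/2\Gamma\le|S|/2$ demands. Every link $\ell=(C,u,v)$ of a remaining plan was open when that plan was accepted, so
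$$F_\ell\ge Qm_C/2\Gamma.$$

Each plan touches at most $\Gamma$ pieces, and each piece is a cell of at most one plan. So every subgraph of the conflict graph in line 2 has average degree at most $2\Gamma$, and we can greedily keep a $1/(2\Gamma+1)$ fraction of the demands. Afterwards the cells of different demands are edge-disjoint. Also, each cell is either below or edge-disjoint from the piece of any link in use.

In line 3 we apply Lemma 8 with $\tau_\ell$ and $F_\ell$, taking $a_i$ to be the load of $P_i,P_i'$ on $C$. Its hypotheses hold by condition (c) and the definition of $F_\ell$. Each demand belongs to at most $12L$ sets $I_\ell$, so it survives with probability at least $2^{-108L}$. The paths installed in line 4 are feasible.

Call the paths present at any later time *fragments*. Let $r^\ell$ be the capacity left by the current fragments of the demands $i>i_\ell$. Before line 5, every link in use satisfies
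$$\lambda_{\tau_\ell}(\ell;r^\ell)=\Omega\Big(\frac{Qm_C}{\Gamma\log N}\Big).\tag{2}$$

When $\ell=(C,u,v)$ is processed, each fragment lies in a cell or in a piece processed earlier. So it is either inside $C$ or edge-disjoint from $C$. Those inside were created below $C$, and hence belong to demands touching $C$. Apply Lemma 9 with $\tau=\tau_\ell$. Let $\mathcal A$ be the fragments in $C$ of the demands $i>i_\ell$, let $\mathcal B$ be the other fragments in $C$, and make one request for each use of $\ell$. A demand has at most $A+2$ fragments, so we may take $M=\Gamma m_C$.

Consider the effect on a link $\ell'$ that is still waiting. If $i_{\ell'}\ge i_\ell$, then $r^{\ell'}$ does not change. Otherwise $\tau_{\ell'}\le\tau_\ell$. Taking $J$ to be the requests and paths of $\mathcal B$ with index above $i_{\ell'}$, we see that each value $\kappa_{\tau_{\ell'}}(C,X;r^{\ell'})$ falls by a factor of at most $4$.

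The pieces at any one level below the piece of $\ell'$ partition it. So $\lambda_{\tau_{\ell'}}(\ell';r^{\ell'})$ is a minimum of sums of their $\kappa$-values. A whole level therefore costs a factor of at most $4^6$, and all levels together cost at most $4^{6L}$. By (2) and the choice of $Q$, the hypothesis of Lemma 9 holds at every call.

At the end, the fragments of each survivor form a walk between its terminals, and line 6 only reduces loads. □

*Proof of Theorem 1.* Every optimal path has at least two edges. So its demand lies in $\mathcal O(C_0)$ for exactly one piece $C_0$, whose level is less than $L$. Some level accounts for a $1/L$ fraction of the optimum.

In each piece $C_0$ at that level, SP-UFP routes at least $|\mathcal O(C_0)|/2^{O(L)}$ demands in expectation. This follows from Lemma 7 and Theorem 10 if $|\mathcal O(C_0)|>H$, and from the single-demand fallback otherwise. Pieces at one level have disjoint edge sets and disjoint demand sets, so their solutions can be combined. Including the grouping of profits, the total loss is $2^{O(L)}=2^{O(\sqrt{\log N})}$. □

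## 4 Hardness of UFP on Outerplanar Graphs and Treewidth Three

The notation of this section is independent of that of Section 3. Both reductions start from Label Cover. An instance has a bipartite graph on a set of variables, with edge set $\mathcal E$. It has an alphabet $\{0,1\}^h$ of size $q=2^h\ge2$, and a set $\pi_e$ of allowed label pairs for each edge $e$. Its value, val, is the largest fraction of edges satisfied by a labelling.

We use the following consequence of the PCP theorem [ALM+98] and parallel repetition [Raz98]. For any integer $r\ge1$, a 3SAT formula of size $m$ can be mapped in time $m^{O(r)}$ to an instance with $h=O(r)$. This instance has $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le2^{-r}$ otherwise.

Fix $0<\Delta\le1$. Take an ordered set of $\Pi$ *positions*, and let $B=\lceil\Pi/\Delta\rceil$. The $k$th position has requirement $B+k$. All capacities will be at least $B$, which gives the bound on $\rho_{\max}$ stated in the introduction.

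Each variable $u$ gets a gadget $G_u$. The gadgets share a single vertex, the *hub*. For each position $p$, edge $e=uv$ and pair $(a,b)\in\pi_e$, create a unit-profit demand with the requirement of $p$. It has a terminal of *type* $(p,a)$ in $G_u$ and a terminal of type $(p,b)$ in $G_v$. The gadget $G_u$ contains at most $R=q\deg(u)$ terminals of each type.

**Definition 4.** A gadget has *defect* $\delta$ if the following hold.

1. For every label $a$, all terminals with label $a$ can be routed to the hub simultaneously.
2. From any set of terminals that can be routed to the hub simultaneously, we can delete at most $\delta R\Pi$ so that the remaining terminals of each position have the same label.

**Lemma 11.** *If every gadget has defect $\delta$, then $\mathrm{val}\le\mathrm{OPT}/(\Pi|\mathcal E|)\le\mathrm{val}+2q\delta$.*

*Proof.* Given a labelling, property 1 lets us route one demand for each position and each satisfied edge.

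Conversely, apply property 2 to a feasible solution in every gadget, and discard each demand that loses a terminal. This discards at most $2q\delta\Pi|\mathcal E|$ demands. At each position, the remaining demands agree with one labelling and correspond to distinct edges that it satisfies. □

Put $M=R\Pi$. In a part of a gadget that belongs to a position with requirement $\rho$, a *high* edge has capacity $\rho$ and a *low* edge has capacity $\rho-1$. Each of these carries at most one demand. A low edge admits only demands of earlier positions. A *bundle* consists of $M$ parallel low edges.

We begin with the simpler gadget.

**Lemma 12.** *For every integer $K\ge2$ there is a planar gadget of treewidth at most three, with $\Pi=K$, defect $(q+4)/K$ and size polynomial in $qKR$.*

*Proof.* A *blocker* between $x$ and $y$ consists of a path $x,v_1,w_1,\dots,v_M,w_M,y$ of high edges, together with low edges $xv_k$ for $k>1$ and $w_ky$ for $k<M$. It can carry $M$ earlier demands, on the paths $x,v_k,w_k,y$. A demand of its own position can cross it only along the entire high path, and then no other demand can cross it.

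A *track* from $z$ to $z'$, *fed* by a vertex $o$, is a chain $z,x_1,y_1,\dots,x_R,y_R,z'$. Each pair $x_i,y_i$ is joined by a blocker, and the other consecutive pairs by bundles. In addition there are high *feeder* edges $ox_i$ and $y_iz'$ for each $i$.

The *comparator* for type $(p,a)$ has ends $z,z'$, and a vertex $o$ that holds all terminals of that type. It consists of two tracks from $z$ to $z'$, one fed by $z$ and one fed by $o$. The gadget consists of all $Kq$ comparators in series, ordered by position and then by label. The last one ends at the hub.

For property 1, the terminals of the current position use distinct high paths in one track of each comparator they cross. The at most $M$ earlier terminals use the other track.

For property 2, let $p$ be the last position at which two labels $a<b$ are both routed; if there is none, delete nothing. In comparator $(p,b)$, a terminal of type $(p,a)$ closes a blocker in the track fed by $z$. A terminal of type $(p,b)$ closes one in the other track. Every routed terminal of an earlier position must therefore use one of the $4R$ feeder edges of this comparator. Delete these terminals, and the at most $qR$ terminals of position $p$.

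Finally, call a path together with two universal vertices a *double fan*. It is planar and has treewidth at most three. A blocker plus the edge $xy$ is a subgraph of a double fan. So is a track plus the edge $zz'$, once blockers and parallel edges are viewed as single edges; the universal vertices are $z'$ and the feeding vertex. Gluing along an edge or a vertex preserves planarity and the treewidth bound. Subdividing parallel edges makes the graph simple. □

*Proof of Theorem 3.* Take $K=2^{r+1}q(q+4)$. By Lemmas 11 and 12, the optimum differs by a factor of at least $2^{r-1}$ between satisfiable and unsatisfiable formulas, and $N=m^{O(r)}$. Let $r=\lceil\log^k m\rceil$, where the constant $k$ satisfies $(k+1)(1-\varepsilon)<k$. Then $N$ is quasi-polynomial in $m$, and $\log^{1-\varepsilon}N=o(r)$. The assumed algorithm would therefore decide 3SAT in quasi-polynomial time. □

The outerplanar gadget compares labels one bit at a time. It uses the fact that the two rails of a ladder are alternative routes for traffic starting inside the ladder, but lie in series for heavier traffic that must turn around at its far end.

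**Lemma 13.** *For every integer $K\ge2$ there is a simple outerplanar gadget with $\Pi=K^h$, defect $9q^2/K$ and size polynomial in $qK^hR$.*

*Proof.* The positions are the strings in $\{1,\dots,K\}^h$, in lexicographic order. Let $W_j=RK^j$. A *$W$-edge* has capacity $2BW$. It can carry any $W$ demands, and never more than $2W$.

A *snake* has vertices $x_0,\dots,x_M$ and $y_0,\dots,y_M$, with poles $x_0,y_0$. It has bundles $x_{k-1}x_k$ and $y_{k-1}y_k$ for $1\le k\le M$, and an $R$-edge $x_0y_0$. It also has a path of high edges
$$x_0,\ x_1,\ y_1,\ y_2,\ x_2,\ x_3,\ y_3,\ \dots$$
that contains every rung $x_ky_k$ with $1\le k\le M$. At most one terminal is placed in the snake, at the far end of this path.

A *block of order $j$* is indexed by a position prefix $p$ and a label prefix $a$, both of length $h-j$. A block of order $0$ consists of $R$ snakes in series, and holds the terminals of type $(p,a)$. A block of order $j\ge1$ is a ladder on new vertices $x_0,\dots,x_K,y_0,\dots,y_K$, with poles $x_K,y_K$, built as follows.

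- Between $x_{k-1}$ and $x_k$ lies the block $(pk,a0)$, and between $y_{k-1}$ and $y_k$ lies the block $(pk,a1)$. These are the two *sub-blocks at index $k$*.
- The rung $x_0y_0$ is an $M$-edge.
- The rung $x_ky_k$ is a $W_{j-1}$-edge for $0<k<K$, and a $W_j$-edge for $k=K$.

The gadget is the block of order $h$, with one of its poles as the hub. Call a block *active* if a terminal inside it is routed. We prove three statements about a block of order $j$, by induction on $j$.

*(i) An inactive block can carry, from pole to pole, any $M$ demands whose positions precede all of its own.*

In a snake, give each demand its own rung. In a ladder, go down one rail, across $x_0y_0$, and back along the other rail.

*(ii) The at most $W_j$ terminals with a given label can all be routed to either chosen pole.*

For $j=0$, use the high paths and then the $R$-edges. For $j\ge1$, suppose by symmetry that these terminals lie on the $x$-rail. Route those at index $k$ to $x_k$, across the rung, and along the $y$-rail to $y_K$. The sub-blocks they cross are inactive and have later positions, so (i) applies. The last rung lets them reach $x_K$ instead, if required.

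*(iii) At most $8W_j$ demands from outside an active block cross it from pole to pole.*

A routed terminal fills all the high rungs of its snake. Only the $R$-edge remains, which settles $j=0$. For $j\ge1$, a crossing demand either uses a rung $x_ky_k$ with $k\ge1$, or crosses every sub-block, including an active one. So there are at most $4W_j+8W_{j-1}\le8W_j$ such demands.

Statement (ii) gives property 1. For property 2, call an index of a block *mixed* if both its sub-blocks are active. In each block of order $j\ge1$ that has a mixed index, let $k$ be the last one, and delete all routed terminals at indices up to $k$.

Terminals at indices below $k$ must cross one of the two sub-blocks at index $k$. By (iii), there are at most $16W_{j-1}$ of them. Index $k$ itself holds at most $2^jW_{j-1}\le qW_{j-1}$ terminals. There are $(2K)^{h-j}$ blocks of order $j$, so the total number deleted is at most
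$$\sum_{j=1}^h(2K)^{h-j}(16+q)RK^{j-1}\le9q^2RK^{h-1}.$$
Suppose two remaining terminals had the same position and different labels. The first bit in which their labels differ would place them in the two sub-blocks at a mixed index, and they would have been deleted. This proves property 2.

By induction, each snake and block can be drawn without crossings inside a circle, with all its vertices on the circle and its poles consecutive. Every bundle joins two consecutive vertices $v,v'$. Replace it by a path $g_1,\dots,g_M,v'$ of $M$-edges, together with low edges $vg_1,\dots,vg_M$. This carries exactly the same sets of demands as the bundle, and makes the gadget simple and outerplanar. □

*Proof of Theorem 2.* Gluing outerplanar graphs at one vertex preserves outerplanarity. Take $r=\lceil\log m\rceil$ and $K=18q^32^r=2^{O(r)}$. Lemmas 11 and 13 give a gap of at least $2^{r-1}$, on instances of size
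$$N=m^{O(r)}K^{O(h)}=2^{O(r^2)}=m^{O(\log m)}.$$
For a sufficiently small constant $\gamma>0$, this gap exceeds $2^{\gamma\sqrt{\log N}}$. The assumed algorithm would therefore decide 3SAT in time $m^{O(\log m)}$. □

For a randomized algorithm with expected ratio $\alpha$, the best of $O(\alpha)$ runs has ratio at most $2\alpha$ with constant probability. A feasible solution above the soundness bound certifies satisfiability, so the error is one-sided. This gives the RTIME versions of Theorems 2 and 3.

## References

[ACH09] C. Arackaparambil, A. Chakrabarti, and C.-C. Huang. Approximability of the unsplittable flow problem on trees. Dartmouth Computer Science Technical Report TR2009-642, 2009.

[AK25] D. Alemán-Espinosa and N. Kumar. Unsplittable multicommodity flows in outerplanar graphs. In *Proc. IPCO*, 2025.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

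[AR01] Y. Azar and O. Regev. Strongly polynomial algorithms for the unsplittable flow problem. In *Proc. IPCO*, 2001.

[AS26] D. Alemán Espinosa and N. Schlomberg. Pinning on tight cuts: Improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs. In *Proc. ICALP*, 2026.

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. FOCS*, 1996.

[BH98] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 27(6), 1998.

[CEK09] C. Chekuri, A. Ene, and N. Korula. Unsplittable flow in paths and trees and column-restricted packing integer programs. In *Proc. APPROX*, 2009.

[CHR03] M. Conforti, R. Hassin, and R. Ravi. Reconstructing edge-disjoint flow paths. *Oper. Res. Lett.*, 31, 2003.

[CKS09] C. Chekuri, S. Khanna, and F. B. Shepherd. A note on multiflows and treewidth. *Algorithmica*, 54(3), 2009.

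[EMPR16] A. Ene, M. Mnich, M. Pilipczuk, and A. Risteski. On routing disjoint paths in bounded treewidth graphs. In *Proc. SWAT*, 2016. arXiv:1512.01829.

[GMW22] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *Proc. STOC*, 2022.

[GVY97] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1), 1997.

[Has81] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Inform. Process. Lett.*, 13(3), 1981.

[OS11] S. Oveis Gharan and A. Saberi. The asymmetric traveling salesman problem on graphs with bounded genus. In *Proc. SODA*, 2011. arXiv:0909.2849, Theorem 5.1 and its proof.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[SV17] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. *Theory of Computing*, 13, 2017. arXiv:1504.00627.
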